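\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\bm 1}

\title{Heavy Traffic Limits for GI/H/n Queues:\\
A Direct Proof and a Correction for the MWT Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stationary GI/H/n queues whose probability of delay tends to
$\alpha\in(0,1)$ in heavy traffic. Zheng, Shroff and Sinha stated a lower
and an upper bound for the limit of $(1-\rho_n)\sqrt n$. Let $c$ be the
coefficient of variation of the inter-arrival time. We show that the limit
exists, that their lower bound holds for $c\le1$, and that their upper bound
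holds for $c\ge1$. Each bound has counterexamples for every other $c$, and
we give replacements valid for all $c$. The proof uses the infinite-server
queue and one integration by parts.
\end{abstract}

\section{Introduction}

A data center or call center with $n$ servers is economical when its traffic
intensity $\rho_n$ is close to $1$, and it serves its users well when few
jobs wait. The two goals are compatible if $(1-\rho_n)\sqrt n$ tends to a
positive constant. The designer needs to know which constant produces a
prescribed probability of delay.

Halfin and Whitt \cite{HW} treated exponential service, and Whitt \cite{W05}
allowed an additional atom at zero. Process limits for more general service
are due to Puhalskii and Reiman \cite{PR} and Reed \cite{Reed}. Steady states
are studied in \cite{GG,AR}, and general bounds on the probability of delay
appear in \cite{G,LG}. Whitt \cite{W04} proposed a heuristic formula based on
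the variance of the infinite-server queue.

The closest work is that of Zheng, Shroff and Sinha \cite{ZSS}. Their main
result, Proposition~1, asserts explicit bounds
$L\le\lim(1-\rho_n)\sqrt n\le U$ for hyper-exponential service with $k$
phases. Theirs is the only argument for it that we know. It splits the
servers into $k$ GI/M/n queues in two ways. The upper comparison appeals to
optimality results for first-come-first-serve (FCFS) scheduling. The lower
comparison is deferred to a technical report \cite{TR}, which we have not
seen.

\emph{The printed statement cannot be proved in full, because it is false
when the inter-arrival coefficient of variation $c$ differs from $1$.} The
GI/M/n formula quoted in \cite{ZSS} has the factor $(1+c^2)/2$ where its
square root belongs (compare \cite{W04}). Restoring the root does not rescue
the lower comparison either; see Remark~\ref{root}. We prove each half of the
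statement for exactly those $c$ for which it is true.

Our route is simpler in three respects. First, no split system is built, so
no scheduling policies are compared. Second, no many-server limit theorem,
tightness result or ergodicity result is used: we need only the central limit
theorem for the infinite-server queue, and we work at finite times. Third,
the bounds $L$ and $U$ come from one inequality and one test function. The
saving is in machinery rather than in page count, since we prove the
comparisons we use. For $k\ge3$, the upper bound needs only the short Step~1
of the proof.

The contributions are as follows.
\begin{itemize}
\item We prove that the limit exists, that it is at least $L$ when $c\le1$,
and that it is at most $U$ when $c\ge1$. For $c=1$, which includes Poisson
arrivals, this is the whole statement.
\item For every $k$ and every remaining $c$ we give counterexamples. We also
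give bounds valid for all $c$, one of which says that Whitt's formula is a
lower bound when service is hyper-exponential.
\end{itemize}

Several ingredients are borrowed. Eq.~(\ref{conv}) and the counting identity
behind it are Reed's \cite[Proposition~2.1]{Reed}, and Eq.~(\ref{sde}) is the
diffusion of \cite{PR}. Deducing tail bounds from integration by parts is
part of Stein's method; see \cite{V}, and \cite{BD} for Stein's method in
queues. Describing a non-reversible diffusion through an antisymmetric matrix
is a standard idea \cite{DP}, and it underlies Eq.~(\ref{A}). Our use of
log-convexity was suggested by the association of renewal processes
\cite{BW}. The factor $e$ in Step~1 comes from a classical tail comparison
\cite{P}.

Section~\ref{model} sets up the model and Section~\ref{mwt} contains the
results and proofs. Section~\ref{cloud} gives an application, and
Section~\ref{end} concludes.

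\section{System Model and QoS Class}\label{model}

\subsection{System Model and Preliminaries}

System $n$ has $n$ identical servers, an unlimited buffer and FCFS service.
Service times are i.i.d., independent of the arrivals, with tail and density
\[
\bar F(t)=\sum_{i=1}^kP_ie^{-\mu_it},\qquad
f(t)=\sum_{i=1}^kP_i\mu_ie^{-\mu_it},
\]
where $P_i,\mu_i>0$ and $\sum_iP_i=1$. We choose the time unit so that the
mean $\sum_iP_i/\mu_i$ is $1$. Arrivals form a stationary renewal process of
rate $\lambda_n=n\rho_n<n$ with coefficient of variation $c\in[0,\infty)$,
and $\rho_n\to1$. As usual, the inter-arrival time multiplied by $\lambda_n$
has a fixed law. (It suffices that the squares of these variables be
uniformly integrable.)

Let $Q_n(t)$ be the number of jobs in the stationary system, started empty at
time $-\infty$. Let $Q_n^\infty(t)\le Q_n(t)$ be the number present when the
same jobs are given infinitely many servers. Put
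\[
\widehat Q_n=\frac{Q_n-\lambda_n}{\sqrt n},\quad
Z_n=\frac{Q_n^\infty-\lambda_n}{\sqrt n},\quad
\beta_n=(1-\rho_n)\sqrt n,\quad \alpha_n=\Pr\{Q_n\ge n\}.
\]
By Little's law, both systems have $\lambda_n$ busy servers on average. Thus
\begin{equation}\label{little}
\widehat Q_n\ge Z_n,\qquad E[\widehat Q_n\wedge\beta_n]=EZ_n=0.
\end{equation}

We use the infinite-server central limit theorem \cite{B} in its stationary
form: \emph{$\sup_nEZ_n(0)^2<\infty$, and the finite-dimensional
distributions of $Z_n$ converge to those of a centered stationary Gaussian
process $Z$ with}
\begin{equation}\label{cov}
E[Z(0)Z(t)]=\int_0^\infty\bar F(t+u)\kappa(u)\,du\quad(t\ge0),\qquad
\kappa=1+(c^2-1)\bar F\ge0 .
\end{equation}
To recall the reason, condition on the arrivals. Then $Q_n^\infty(t)$ is a
sum of independent indicators, and Lindeberg's theorem contributes the
covariance $\int\bar F(t+u)(1-\bar F(u))\,du$. The conditional mean is
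$\int_0^\infty N_n(t-u,t]f(u)\,du$, where $N_n$ counts arrivals. By the
functional central limit theorem for renewal processes, it contributes
$c^2\int\bar F(t+u)\bar F(u)\,du$. Large $u$ and second moments are
controlled by $\operatorname{Var}N_n(0,u]\le(1+2c^2)\lambda_nu$, a
consequence of Lorden's bound on the renewal function \cite{Lo}.

\subsection{Definition of the MWT Class}

Following \cite{ZSS}, the systems belong to the \emph{Minimal-Waiting-Time}
(MWT) class if $\alpha_n\to\alpha\in(0,1)$. Let $\phi$ and $\Phi$ be the
standard normal density and distribution function, and define
\[
R(x)=\frac{\Phi(x)}{\phi(x)}=\int_0^\infty e^{xu-u^2/2}\,du,\qquad
h(x)=\frac1{1+xR(x)} .
\]
The function $R$ is positive, increasing and convex, and $R'=1+xR$. On
$[0,\infty)$ the function $h$ decreases from $1$ to $0$; we call its inverse
$\psi$. With
\[
z_i=1+\frac{c^2-1}2P_i,\qquad \sigma_i^2=\frac{z_iP_i}{\mu_i},\qquad
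\sigma^2=1+(c^2-1)\int_0^\infty\bar F(u)^2\,du,
\]
the constants of \cite[Proposition~1]{ZSS} are
\[
L=\psi(\alpha)\max_i\sqrt{z_i}\,\sigma_i,\qquad
U=\psi(\alpha/k)\sum_i\sqrt{z_i}\,\sigma_i .
\]
Whitt's heuristic formula is $\alpha_n\approx h(\beta_n/\sigma)$.

\section{Heavy Traffic Limit Analysis for the MWT Class}\label{mwt}

\begin{proposition}\label{main}
In the model of Section~\ref{model}, assume
$\Pr\{Q_n\ge n\}\to\alpha\in(0,1)$. Then
$\beta_*=\lim_n(1-\rho_n)\sqrt n$ exists, and
\begin{equation}\label{two}
\sigma\psi(\alpha)\le\beta_*\le\sigma\psi(\alpha/e).
\end{equation}
If $c\ge1$ or $k=1$, then also
\begin{equation}\label{split}
\beta_*\le\sum_{i=1}^k\sigma_i\psi(\gamma_i),
\end{equation}
where $\gamma_1,\dots,\gamma_k$ are any positive numbers with
$\sum_i\gamma_i\le\alpha$.
\end{proposition}

The bounds $L$ and $U$ follow by algebra in Corollary~\ref{zss}.

To prove the proposition, we compare the queue with a process driven by $Z$.
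For $\beta>0$ and a locally bounded input $z$, let $\Psi_\beta z$ be the
solution $S$ of
\begin{equation}\label{conv}
S(t)=z(t)+\int_0^tf(t-u)\,(S(u)-\beta)^+du,\qquad t\ge0 .
\end{equation}
Picard iteration shows that $\Psi_\beta z(t)$ is at least $z(t)$,
nonincreasing in $\beta$, and jointly convex in $(z,\beta)$. Gronwall's
inequality gives
\begin{equation}\label{lip}
|\Psi_\beta z(t)-\Psi_\beta\tilde z(t)|\le|z(t)-\tilde z(t)|
+C_t\int_0^t|z-\tilde z| .
\end{equation}
Define
\[
S^\beta=\Psi_\beta Z,\qquad p(\beta)=\sup_{t\ge0}\Pr\{S^\beta(t)>\beta\}.
\]

The process $S^\beta$ has a Markov description. Let $\bm P$ be the column
vector $(P_i)$, and put
\[
M=\operatorname{diag}(\mu_i),\qquad
\Sigma=2\operatorname{diag}(P_i)+(c^2-1)\bm P\bm P^T,\qquad
\Gamma_{ij}=\frac{\Sigma_{ij}}{\mu_i+\mu_j}.
\]
Then $\Sigma$ is positive definite, and
\begin{equation}\label{gamma}
\Gamma_{ii}=\sigma_i^2,\qquad \one^T\Gamma\one=\sigma^2,\qquad
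(\Gamma\one)_i=P_i\int_0^\infty e^{-\mu_iu}\kappa(u)\,du .
\end{equation}
Let $W$ be a Brownian motion with covariance $\Sigma$, and let $V$ be the
stationary solution of $dV=-MV\,dt+dW$, so that $V(t)\sim N(0,\Gamma)$. By
Eqs.~(\ref{cov}) and (\ref{gamma}), we may take $Z=\one^TV$. With
$q(x)=(x-\beta)^+$, consider
\begin{equation}\label{sde}
dY=-MX\,dt+dW,\qquad X=Y-\bm Pq(S),\qquad S=\one^TY,\qquad Y(0)=V(0).
\end{equation}
Here $Y_i$ and $X_i$ represent the jobs of phase $i$ in the system and in
service. We have
$Y_i(t)=V_i(t)+\int_0^tP_i\mu_ie^{-\mu_i(t-u)}q(S(u))\,du$. Hence
$Y_i\ge V_i$, $S=S^\beta$, and $\sum_iX_i=S\wedge\beta$.

\begin{lemma}\label{compare}
For every $\beta>0$,
\begin{equation}\label{mean}
\sup_tE[S^\beta(t)\wedge\beta]\ge0 .
\end{equation}
Suppose that $\beta_n\to\beta_*<\infty$ and $\alpha_n\to\alpha\in[0,1]$ along
a subsequence. Then $\alpha\ge p(\beta)$ for $\beta>\beta_*$, and
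$\alpha\le p(\beta)$ for $0<\beta<\beta_*$.
\end{lemma}

\begin{proof}
The workload $T=\sum_iY_i/\mu_i$ has drift $-(S\wedge\beta)$ and a constant
diffusion coefficient. If $S\ge0$, then
$-T(S\wedge\beta)\le\beta T^-\le C|V|$. If $S<0$, then
$V_i\le Y_i\le-\sum_{j\ne i}V_j$, so $|TS|\le C|V|^2$. It\^o's formula
therefore gives $ET(t)^2=O(1+t)$. Thus
$\int_0^tE[S(u)\wedge\beta]\,du=-ET(t)=o(t)$, which proves Eq.~(\ref{mean}).

Next fix $t$. Suppose job $j$ arrives at $\tau_j\le t$, waits $w_j$ and has
service time $v_j$. Then
\[
\Delta:=Q_n(t)-Q_n^\infty(t)=\sum_j\xi_j,\qquad
\xi_j=1\{\tau_j+v_j\le t<\tau_j+w_j+v_j\}.
\]
The arrival epochs and the earlier service times determine $w_j$. Given them,
$\xi_j$ has mean $m_j=\int_{\tau_j}^{(\tau_j+w_j)\wedge t}f(t-u)\,du$, and
\[
\Lambda:=\sum_jm_j=\int_{-\infty}^tf(t-u)(Q_n(u)-n)^+du .
\]
For $0<\theta<1$, the conditional mean of $e^{-\theta\xi_j}$ is at most
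$e^{-\theta(1-\theta)m_j}$. Successive conditioning over finitely many jobs,
followed by Fatou's lemma, gives
$Ee^{\theta((1-\theta)\Lambda-\Delta)}\le1$. Hence
$E((1-\theta)\Lambda-\Delta)^+\le1/\theta$. With $\theta=n^{-1/4}$ we obtain
\begin{equation}\label{super}
\widehat Q_n(t)\ge Z_n(t)
+(1-\theta)\int_0^tf(t-u)(\widehat Q_n(u)-\beta_n)^+du-\varepsilon_n(t),
\qquad E|\varepsilon_n(t)|\le\theta .
\end{equation}

Take a positive $\beta\ge\beta_*$ and put $S_n=\Psi_\beta Z_n$. By
Eq.~(\ref{lip}), $S_n(t)$ is bounded in $L^2$, locally uniformly in $t$. It
also converges in distribution to $S^\beta(t)$. Indeed, replace $Z_n$ by its
values at the right endpoints of $m$ equal subintervals of $[0,t]$. The mean
error is at most $C_tm\int_0^{t/m}E|Z_n(u)-Z_n(0)|\,du$, which vanishes as
$n\to\infty$ and then $m\to\infty$.

The function $d_n(t)=E(S_n(t)-\widehat Q_n(t))^+$ is locally bounded, since
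$\widehat Q_n\ge Z_n$. Subtracting Eq.~(\ref{super}) from Eq.~(\ref{conv})
gives
\[
d_n(t)\le\theta+\theta\sup_{u\le t}E|S_n(u)|+(\beta_n-\beta)^+
+f(0)\int_0^td_n ,
\]
so $d_n(t)\to0$ by Gronwall's inequality. Since
$\alpha_n=\Pr\{\widehat Q_n\ge\beta_n\}$, this yields
$\alpha\ge\Pr\{S^\beta(t)>\beta\}$ for all $t$ and all $\beta>\beta_*$.

If $0<\beta<\beta_*$, then Eq.~(\ref{little}) gives
$(\beta_n-\beta)\alpha_n\le-E[\widehat Q_n\wedge\beta]$ for large $n$. Use
the comparison just proved with parameter $\beta_*$, and then
$S^{\beta_*}\le S^\beta$:
\[
(\beta_*-\beta)\alpha\le-E[S^{\beta_*}(t)\wedge\beta]
\le-E[S^{\beta_*}(t)\wedge\beta_*]+(\beta_*-\beta)p(\beta).
\]
Now Eq.~(\ref{mean}) gives $\alpha\le p(\beta)$.
\end{proof}

In the next two lemmas, $q$ in Eq.~(\ref{sde}) is replaced by the smooth
function $\delta\log(1+e^{(x-\beta)/\delta})$, where $\delta>0$. The drift
$b(y)=-My+M\bm Pq(\one^Ty)$ has Jacobian
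\[
B=-M+\chi M\bm P\one^T,\qquad \chi=q'(S)\in[0,1],
\]
whose off-diagonal entries are nonnegative. Along each path, define a matrix
$A(t)$ by
\begin{equation}\label{A}
\dot A=BA+AB^T-B\Sigma,\qquad A(0)=M\Gamma .
\end{equation}
The matrix $A+A^T-\Sigma$ starts at zero and solves a homogeneous linear
equation. Hence $A+A^T=\Sigma$ at all times, and $A_{ii}=\mu_i\sigma_i^2$.

\begin{lemma}\label{ibp}
Let $G\ge0$ be smooth, with $G$ and all its derivatives bounded. For all $i$
and $t$,
\[
\mu_iE[X_i(t)G(Y(t))]\le E\big[(A(t)\nabla G(Y(t)))_i\big].
\]
\end{lemma}

\begin{proof}
The matrix $J(s,t)=\partial Y(t)/\partial Y(s)$ solves $\partial_tJ=BJ$ with
$J(s,s)=I$, so its entries are nonnegative. For $s\le t$, define the
nonnegative vector
\[
u(s,y)=E[G(Y(t))J(s,t)^T\bm e_i\mid Y(s)=y].
\]
The noise is additive and all derivatives of $b$ are bounded, so $u$ and its
$y$-derivatives are bounded. Write $C:D=\sum_{j,l}C_{jl}D_{jl}$ and
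$\mathcal D=\partial_s+b\cdot\nabla+\frac12\Sigma:\nabla^2$. The
Feynman--Kac equation for $u$ is $\mathcal Du=-B^Tu$. With
$(\nabla u)_{jl}=\partial_lu_j$ and the symmetric matrix
$\Theta=\sum_ju_j\nabla^2b_j$, it implies
\[
\mathcal D(b\cdot u)=B\Sigma:\nabla u+\tfrac12\Sigma:\Theta,\qquad
\mathcal D\nabla u=-B^T\nabla u-(\nabla u)B-\Theta .
\]
Therefore $b\cdot u+A:\nabla u$, evaluated along $(s,Y(s))$, has drift
\[
(\dot A-BA-AB^T+B\Sigma):\nabla u+(\tfrac12\Sigma-A):\Theta=0,
\]
because $\frac12\Sigma-A$ is antisymmetric. It is a martingale, as $A$ is
bounded on $[0,t]$ and $b$ grows linearly. At $s=t$ it equals
$-\mu_iX_iG+(A\nabla G)_i$. At $s=0$, Gaussian integration by parts gives
$E[MY\cdot u]=E[M\Gamma:\nabla u]$, so its mean is
$E[q(S(0))\,M\bm P\cdot u]\ge0$.
\end{proof}

\begin{lemma}\label{sign}
The row sums $a=A\one$ satisfy $\sum_ia_i(t)/\mu_i\ge\sigma^2$. If $c\ge1$ or
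$k=1$, then also $a_i(t)\ge0$ for every $i$.
\end{lemma}

\begin{proof}
The argument applies to any continuous $\chi$ with values in $[0,1]$. Since
$A+A^T=\Sigma$, Eq.~(\ref{A}) reads
\[
\dot A_{ij}=-(\mu_i+\mu_j)(A_{ij}-A_{ij}(0))
+\chi\,(a_iP_j\mu_j-P_i\mu_ia_j).
\]
Put $r_t(s)=\sum_ja_j(t)e^{-\mu_js}/f(s)$. Integrating and summing over $j$
gives
\begin{equation}\label{volt}
a_i(t)=a_i(0)+\int_0^t\chi(t-u)e^{-\mu_iu}f(u)
\big[a_i(t-u)-P_i\mu_ir_{t-u}(u)\big]du .
\end{equation}
Multiply by $e^{-\mu_is}/f(s)$, sum over $i$, and use Eq.~(\ref{gamma}):
\begin{align*}
r_t(s)&=r_0(s)+\int_0^t\chi(t-u)f(u)\frac{f(s+u)}{f(s)}
\big[r_{t-u}(s+u)-r_{t-u}(u)\big]du,\\
r_0(s)&=\int_0^\infty\frac{f(s+u)}{f(s)}\kappa(u)\,du .
\end{align*}
A positive combination of exponentials is log-convex, so $f(s+u)/f(s)$ is
nondecreasing in $s$, and so is $r_0$. If every $r_{t-u}$ is nondecreasing,
the last bracket is nonnegative and nondecreasing in $s$. Thus Picard
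iteration of the linear equation (\ref{volt}), started from $a(0)$, keeps
every $r_t$ nondecreasing. The solution inherits this property, and so
$r_t\ge r_0$. Hence
\[
\sum_i\frac{a_i(t)}{\mu_i}=\int_0^\infty r_tf\ge\int_0^\infty r_0f=\sigma^2 .
\]

If $k=1$, then $a=\Sigma/2>0$. If $c=1$, then $a(0)=\bm P$ and
$\sum_ia_i=\frac12\one^T\Sigma\one=1$. Up to a first time $t$ at which some
$a_i$ vanishes, we would have $f(u)r_{t-u}(u)\le1$. Then Eq.~(\ref{volt})
would give $a_i(t)\ge P_ie^{-\mu_it}>0$, so there is no such time. If $c>1$,
let $D$ be $A$ minus the solution for $c=1$ with the same $\chi$. Then
$D(0)\ge0$ entrywise, and
\[
\dot D=BD+DB^T+(c^2-1)(1-\chi)M\bm P\bm P^T .
\]
The last term and the off-diagonal entries of $B$ are nonnegative, so
$D(t)\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
\textbf{Step 1: the upper bound in Eq.~(\ref{two}).} By Eq.~(\ref{little}),
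$0\ge\beta_n\alpha_n+E[Z_n;Q_n<n]$, that is,
\begin{equation}\label{basic}
\beta_n\alpha_n\le E[Z_n;Q_n\ge n].
\end{equation}
Thus $\beta_n$ is bounded. Until Step~3, let $\beta_*$ be any subsequential
limit. Put $x=\beta_*/\sigma$ and $\bar\Phi=1-\Phi$. For every $y$,
Eq.~(\ref{basic}) gives $(\beta_n-\sigma y)\alpha_n\le E(Z_n-\sigma y)^+$, so
\[
(x-y)\alpha\le\int_y^\infty\bar\Phi(u)\,du .
\]
By log-concavity, $\bar\Phi(u)\le\bar\Phi(x)e^{-\eta(u-x)}$ for all $u$,
where $\eta=\phi(x)/\bar\Phi(x)$. Taking $y=x-1/\eta$ gives
$\alpha\le e\bar\Phi(x)\le e\,h(x)$. The last inequality is equivalent to
$x\bar\Phi(x)\le\phi(x)$.

\medskip\noindent
\textbf{Step 2: the other two bounds.} Let $g:\mathbb R\to[0,1]$ be smooth
and nondecreasing with bounded derivatives. Apply Lemma~\ref{ibp} to
$G=1-g(S)$, divide by $\mu_i$, and sum over $i$. Apply it also to
$G=g(X_i)$, for which $(A\nabla G)_i=(\mu_i\sigma_i^2-P_i\chi a_i)g'(X_i)$.
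Use Lemma~\ref{sign} and let $\delta\to0$; smoothing changes $Y(t)$ by at
most $C_t\delta$. At every time $t$, we get
\begin{align}
E[(S\wedge\beta)g(S)-\sigma^2g'(S)]&\ge E[S\wedge\beta],\label{s1}\\
E[X_ig(X_i)-\sigma_i^2g'(X_i)]&\le0\qquad(c\ge1\text{ or }k=1).\label{s2}
\end{align}
For $s,\ell>0$, take $g(x)=R((x\wedge\ell)/s)/R(\ell/s)$, with $g'$ its left
derivative. One-sided mollification and dominated convergence extend both
inequalities to this Lipschitz function. From $R'=1+xR$,
\[
(x\wedge\ell)g(x)-s^2g'(x)=K\big(1\{x>\ell\}-h(\ell/s)\big),\qquad
K=\ell+\frac s{R(\ell/s)}>0 .
\]

With $(s,\ell)=(\sigma,\beta)$, Eqs.~(\ref{s1}) and (\ref{mean}) give
\begin{equation}\label{plow}
p(\beta)\ge h(\beta/\sigma).
\end{equation}
By Lemma~\ref{compare}, $\alpha\ge h(\beta/\sigma)$ for every
$\beta>\beta_*$. Hence $\beta_*\ge\sigma\psi(\alpha)$.

Now let $c\ge1$ or $k=1$. With $s=\sigma_i$, Eq.~(\ref{s2}) gives
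$\Pr\{X_i>\ell\}\le h(\ell/\sigma_i)$. If Eq.~(\ref{split}) failed, we could
choose $\ell_i>\sigma_i\psi(\gamma_i)$ and $\beta$ with
$\sum_i\ell_i<\beta<\beta_*$. On $\{S>\beta\}$ we have $\sum_iX_i=\beta$, so
some $X_i$ exceeds $\ell_i$. This gives the contradiction
\[
\alpha\le p(\beta)\le\sum_ih(\ell_i/\sigma_i)<\sum_i\gamma_i\le\alpha .
\]

\medskip\noindent
\textbf{Step 3: existence of the limit.} Eq.~(\ref{s1}) with $g=0$ gives
$E[S\wedge\beta]\le0$. Since $S\ge Z$, it follows that
$\beta p(\beta)\le EZ(0)^-$, so $p(\beta)\to0$ as $\beta\to\infty$.

A Gaussian measure $\nu$ on $C[0,t]$ is log-concave \cite{Bo}: it satisfies
$\nu(C)\ge\nu(C_0)^{1-\theta}\nu(C_1)^\theta$ for $0<\theta<1$ and closed
sets with $C\supset(1-\theta)C_0+\theta C_1$. The set
$\{(z,\beta):\Psi_\beta z(t)\le\beta\}$ is convex. Hence
$\Pr\{S^\beta(t)\le\beta\}$ is log-concave in $\beta$, and so is its infimum
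over $t$, which is $1-p(\beta)$.

If $\beta_n$ had two subsequential limits, Lemma~\ref{compare} would give
$1-p=1-\alpha$ between them. A log-concave function that equals a positive
constant on an interval attains its maximum there. This contradicts
$1-p(\beta)\to1$.
\end{proof}

\begin{corollary}\label{zss}
Under the assumptions of Proposition~\ref{main},
\[
L\le\beta_*\quad\text{if }c\le1,\qquad\qquad
\beta_*\le U\quad\text{if }c\ge1 .
\]
For every $k$ and every $c>1$, there are MWT systems with $\beta_*<L$. For
every $k$ and every $c<1$, there are MWT systems with $\beta_*>U$.
\end{corollary}

\begin{proof}
If $c\ge1$, then $z_i\ge1$, and Eq.~(\ref{split}) with $\gamma_i=\alpha/k$
gives $\beta_*\le U$.

If $c\le1$, fix $i$ and put $x=(1-c^2)P_i\in[0,1]$. Inverting the rank-one
perturbation in $\Sigma$ gives
\[
(\Sigma^{-1})_{ii}=\frac1{2P_i}+\frac{1-c^2}{2(1+c^2)}\le\frac{1+x}{2P_i}.
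\]
Let $v_j(t)=e^{-\mu_jt}$. By the Cauchy--Schwarz inequality,
$v_i^2\le(\Sigma^{-1})_{ii}\,v^T\Sigma v$. Therefore
\[
\sigma^2=\int_0^\infty v^T\Sigma v\,dt\ge\frac{P_i}{\mu_i(1+x)}
\ge\frac{P_i}{\mu_i}\Big(1-\frac x2\Big)^2=z_i\sigma_i^2 ,
\]
and $L\le\sigma\psi(\alpha)\le\beta_*$.

For the counterexamples, take $\rho_n=1-\beta/\sqrt n$, where $\beta$ is a
large continuity point of the monotone function $p$. By Lemma~\ref{compare},
$\alpha_n\to\alpha=p(\beta)$. This is positive by Eq.~(\ref{plow}), and it
tends to $0$ as $\beta\to\infty$. Since
$\psi(\alpha)\sim\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$, Eq.~(\ref{two})
shows that
\[
\frac L\beta\to\frac{\max_i\sqrt{z_i}\,\sigma_i}\sigma,\qquad
\frac U\beta\to\frac{\sum_i\sqrt{z_i}\,\sigma_i}\sigma
\qquad(\beta\to\infty).
\]
Both limits equal $\sqrt{(1+c^2)/2}$ if $k=1$. For larger $k$, they approach
this value as $P_1\to1$ with the ratios $\mu_i/\mu_j$ fixed. The value is
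greater than $1$ for $c>1$ and less than $1$ for $c<1$.
\end{proof}

\begin{remark}
For $k=1$, Proposition~\ref{main} gives
$\beta_*=\sqrt{(1+c^2)/2}\,\psi(\alpha)$. The D/M/n queue is thus a simple
counterexample: $\beta_*=\psi(\alpha)/\sqrt2$, while $L=U=\psi(\alpha)/2$.
The proof also covers the endpoints, for all $k$ and $c$. If $\alpha_n\to0$,
then $\beta_n\to\infty$ by Lemma~\ref{compare} and Eq.~(\ref{plow}). If
$\alpha_n\to1$, then $\beta_n\to0$ by Eq.~(\ref{basic}).
\end{remark}

\begin{remark}\label{root}
With the square root restored, the split systems of \cite{ZSS} would give
$\sigma_i$ in place of $\sqrt{z_i}\,\sigma_i$ in $L$ and $U$.

The resulting lower bound holds for $c\ge1$, because $\Gamma$ then has
nonnegative entries and $\sigma\ge\sigma_i$. It is false in general. For
$c=0$, $\bm P=(1/2,1/2)^T$ and $(\mu_1,\mu_2)=(5/8,5/2)$, we have
$\sigma^2=0.59<0.6=\sigma_1^2$. Eq.~(\ref{two}) then gives
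$\beta_*<\sigma_1\psi(\alpha)$ for small $\alpha$.

The resulting upper bound follows from Eq.~(\ref{split}) if $c\ge1$ or $k=1$.
For $k\ge3$ and any $c$, it follows from Step~1 alone, since $e<3$ and
$\sigma\le\sum_i\sigma_i$. For $k=2$ and $c<1$ we do not decide this variant,
and our upper bound is the one in Eq.~(\ref{two}).
\end{remark}

\section{Application in Cloud Computing}\label{cloud}

A cloud of the MWT class running at traffic intensity $\rho$ near $1$ needs
about $(\beta_*/(1-\rho))^2$ machines. Eq.~(\ref{two}) determines this
quantity within the factor $(\psi(\alpha/e)/\psi(\alpha))^2$, which depends
only on $\alpha$ and tends to $1$ as $\alpha\to0$.

Take the example of \cite{ZSS}: Poisson arrivals, $\alpha=0.005$, service
rates proportional to $(1,8,20)$ and probabilities $(0.6,0.25,0.15)$. Here
$[L,U]\approx[2.53,3.85]$, while Eq.~(\ref{two}) gives approximately
$[2.61,2.93]$. The ratio between the upper and lower machine counts falls
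from about $2.3$ to about $1.26$.

\section{Conclusion}\label{end}

A comparison with the infinite-server queue and one integration by parts give
the MWT lower bound of \cite{ZSS} for $c\le1$ and the upper bound for
$c\ge1$. Neither range can be enlarged. For every $c$, the limit exists and
lies between $\sigma\psi(\alpha)$ and $\sigma\psi(\alpha/e)$. We have not
addressed the further Poisson refinements in \cite{ZSS} or its separate
result on bounded waiting times.

\begin{thebibliography}{99}

\bibitem{HW} S.~Halfin and W.~Whitt, ``Heavy-traffic limits for queues with
many exponential servers,'' \emph{Oper. Res.}, vol.~29, pp.~567--588, 1981.

\bibitem{W05} W.~Whitt, ``Heavy-traffic limits for the $G/H_2^*/n/m$ queue,''
\emph{Math. Oper. Res.}, vol.~30, pp.~1--27, 2005.

\bibitem{PR} A.~A. Puhalskii and M.~I. Reiman, ``The multiclass GI/PH/N queue
in the Halfin--Whitt regime,'' \emph{Adv. Appl. Probab.}, vol.~32,
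pp.~564--595, 2000.

\bibitem{Reed} J.~Reed, ``The G/GI/N queue in the Halfin--Whitt regime,''
\emph{Ann. Appl. Probab.}, vol.~19, pp.~2211--2269, 2009.

\bibitem{GG} D.~Gamarnik and D.~A. Goldberg, ``Steady-state GI/GI/n queue in
the Halfin--Whitt regime,'' \emph{Ann. Appl. Probab.}, vol.~23,
pp.~2382--2419, 2013.

\bibitem{AR} R.~Aghajani and K.~Ramanan, ``The limit of stationary
distributions of many-server queues in the Halfin--Whitt regime,''
\emph{Math. Oper. Res.}, vol.~45, pp.~1016--1055, 2020.

\bibitem{G} D.~A. Goldberg, ``On the steady-state probability of delay and
large negative deviations for the GI/GI/n queue in the Halfin--Whitt
regime,'' arXiv:1307.0241.

\bibitem{LG} Y.~Li and D.~A. Goldberg, ``Simple and explicit bounds for
multi-server queues with $1/(1-\rho)$ scaling,'' arXiv:1706.04628.

\bibitem{W04} W.~Whitt, ``A diffusion approximation for the G/GI/n/m queue,''
\emph{Oper. Res.}, vol.~52, pp.~922--941, 2004.

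\bibitem{ZSS} Y.~Zheng, N.~B. Shroff, and P.~Sinha, ``Heavy traffic limits
for GI/H/n queues: Theory and application,'' arXiv:1409.3463, 2014.

\bibitem{TR} Y.~Zheng, N.~Shroff, P.~Sinha, and J.~Tan, ``Design of a power
efficient cloud computing environment: Heavy traffic limits and QoS,'' tech.
rep., Ohio State University, 2011.

\bibitem{V} F.~G. Viens, ``Stein's lemma, Malliavin calculus, and tail
bounds, with application to polymer fluctuation exponent,'' arXiv:0901.0383.

\bibitem{BD} A.~Braverman and J.~G. Dai, ``Stein's method for steady-state
diffusion approximations of M/Ph/n+M systems,'' arXiv:1503.00774.

\bibitem{DP} L.~Da~Costa and G.~A. Pavliotis, ``The entropy production of
stationary diffusions,'' arXiv:2212.05125.

\bibitem{BW} R.~M. Burton and E.~Waymire, ``A sufficient condition for
association of a renewal process,'' \emph{Ann. Probab.}, vol.~14,
pp.~1272--1276, 1986.

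\bibitem{P} I.~Pinelis, ``Optimal tail comparison based on comparison of
moments,'' in \emph{High Dimensional Probability}, pp.~297--314,
Birkh\"auser, 1998.

\bibitem{B} A.~A. Borovkov, ``On limit laws for service processes in
multi-channel systems,'' \emph{Siberian Math. J.}, vol.~8, pp.~746--763,
1967.

\bibitem{Lo} G.~Lorden, ``On excess over the boundary,'' \emph{Ann. Math.
Statist.}, vol.~41, pp.~520--527, 1970.

\bibitem{Bo} C.~Borell, ``Convex measures on locally convex spaces,''
\emph{Ark. Mat.}, vol.~12, pp.~239--252, 1974.

\end{thebibliography}

\end{document}
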